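\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem*{Assumptions}{Assumptions}
\newtheorem*{Fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cov}{\mathrm{Cov}}

\title{Identifying Vector Autoregressive Processes with Hidden Components, One Entry at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a measured time series $X$ is only part of a vector autoregressive (VAR) process, regression on its past generally misses the matrix $B$ of direct influences within $X$. Geiger, Zhang, Gong, Janzing and Sch\"olkopf proved that the distribution of $X$ still determines $B$ if the noise terms are independent and non-Gaussian and two rank conditions hold. Their proof rests on the Kagan--Linnik--Rao theorem behind overcomplete independent component analysis (ICA). We give a one-page proof that needs no result from ICA. For each entry of $B$ we form two observable scalars that share at most one noise term, and a single mixed derivative of their log characteristic function then determines the entry. The same proof allows the hidden noise terms to be Gaussian and to depend on each other.
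\end{abstract}

\section{Introduction}

Unmeasured variables are a basic obstacle to drawing causal conclusions from time series. \citet{Geiger2015} study this obstacle in the model
\begin{equation}\label{eqn::model}
\begin{pmatrix} X_t\\ Z_t\end{pmatrix}
=\begin{pmatrix} B& C\\ D& E\end{pmatrix}
\begin{pmatrix} X_{t-1}\\ Z_{t-1}\end{pmatrix}+N_t ,
\end{equation}
where $X$ is measured, $Z$ is hidden and $N$ is i.i.d.\ noise. Their main theorem (Theorem~1 of that paper) says that, for independent non-Gaussian noise and under generic rank conditions, $B$ is a function of the distribution of $X$. The dimension of $Z$ may be unknown, provided it does not exceed that of $X$.

Our contribution is a simpler proof of this theorem in its full generality. The original proof filters $X$ to obtain a residual and stacks two consecutive residuals. It then identifies the columns of the resulting overcomplete mixing matrix by \citet[Theorem 10.3.1]{Kagan1973}, and resolves their order and scale from their zero patterns. We keep the residual and replace everything after it by one observation: \emph{a coordinate of the residual and a coordinate of the preceding measurement share at most one noise term}. Up to a known shift, each entry of $B$ is therefore the slope of a scalar regression with errors in both variables. Uniqueness of such a slope takes a few lines of calculus.

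As a by-product, the $k$-th column of $B$ is identifiable as soon as the $k$-th noise term is non-Gaussian and independent of the others. The two companion theorems of \citet{Geiger2015}, on the columns of $C$ and on the case $D=0$, are separate results that we do not treat.

Section~\ref{sec::related} reviews earlier work and Section~\ref{sec::model} fixes the model. Section~\ref{sec::lemmas} states two lemmas, Section~\ref{sec::theorems} states the theorems, and Section~\ref{sec::conclusion} concludes. The complete proof consists of Appendices~\ref{sec::lemma_proofs} and~\ref{sec::thm_proof}.

\section{Related Work}\label{sec::related}

\textbf{VAR processes with hidden components:}
The closest work is \citep{Geiger2015}, which contains the only earlier proof of Theorem~\ref{thm::main} known to us. The generalized residual is their idea, and our Lemma~\ref{lem::residual} condenses their Lemmas~1--4; we prove it from scratch. Under other conditions, \citet{Saleh2018} recover the support of $B$. \citet{Hochsprung2025} identify direct effects from covariances, given knowledge of the graph and no influence of observed on hidden components.

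\textbf{Identification via overcomplete ICA:}
This route to causal effects with hidden variables was taken by \citet{Hoyer2008}. \citet{Forre2026} gives a recent self-contained proof of the underlying Kagan--Linnik--Rao theorem. It removes the competing columns by finite differences, uses Fr\'echet's functional equation to conclude that a log characteristic function is a polynomial, and uses Marcinkiewicz's theorem to bound the degree. None of these steps occurs below. In our pair of scalars all unwanted noise lies along the two coordinate axes, so two derivatives remove it in any dimension, and the only polynomial that appears is quadratic from the start.

\textbf{Regression with errors in variables:}
Lemma~\ref{lem::slope} is a special case of a classical theorem of \citet{Reiersol1950}. We include its short proof, for which we claim no novelty: the same mixed derivative, evaluated along the same line, appears in \citet[Section~3]{BenMoshe2020}. Versions based on higher moments go back to \citet{Geary1942}, and \citet{Kivva2023} use cross moments to avoid overcomplete ICA in a static model with a proxy variable. What we add is the reduction of the VAR problem to this scalar one.

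\section{Statistical Model: Notation and Definitions}\label{sec::model}

Fix the dimension $K_X$ of $X$. Let $Z$ have dimension $K_Z$ with $0\le K_Z\le K_X$, and put $K:=K_X+K_Z$. Write (\ref{eqn::model}) as $W_t=AW_{t-1}+N_t$, $t\in\mathbb{Z}$. We call $W$ a \emph{VAR process} if all eigenvalues of $A$ have modulus less than $1$, the $N_t$ are i.i.d.\ with finite covariance matrix, and $W$ is the stationary solution $W_t=\sum_{i\ge0}A^iN_{t-i}$. In particular, $(W_t)_{t\le0}$ is independent of $(N_1,N_2)$.

Superscripts denote coordinates, $N_t^X$ and $N_t^Z$ are the two blocks of $N_t$, and $P_X$ is the distribution of the process $X$. If $K_Z=0$, the blocks $C,D,E$ are empty and the terms containing them are omitted. A tilde marks the objects belonging to a second VAR process $\tilde W$, which has the same $K_X$ but possibly a different number of hidden components.

Define the $K\times 2K_X$ matrix
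\[
M_1:=\bigl(\cov(W_0,X_0),\ \cov(W_0,X_{-1})\bigr).
\]
\citet{Geiger2015} write $M_1$ with second moments and treat the process as centered, which gives the same matrix. We allow any mean; see also Section~\ref{sec::discussion}.

As usual, constants count as Gaussian. For a real random variable $Y$ with finite variance, let $\psi_Y(u):=\log\E e^{iuY}$, using the principal branch. Near $0$ this function is defined and twice continuously differentiable, with $\psi_Y'(0)=i\E Y$ and $\psi_Y''(0)=-\mathrm{Var}\,Y$. We use one further textbook fact.

\begin{Fact}
If $\psi_Y(u)=i\mu u-\sigma^2u^2/2$ near $0$, with $\mu\in\mathbb{R}$ and $\sigma^2\ge0$, then $Y$ is Gaussian.
\end{Fact}

Indeed, if a characteristic function is smooth near $0$, all moments exist and are given by its derivatives at $0$ \citep[Section~2.3]{Lukacs1970}, and a Gaussian law is determined by its moments \citep[Section~30]{Billingsley1995}.

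\section{The Residual and the Slope: Definitions and Properties}\label{sec::lemmas}

Both lemmas of this section are proved in Appendix~\ref{sec::lemma_proofs}. Given $K_X\times K_X$ matrices $U_1,U_2$, the generalized residual at time $2$ is
\[
R:=X_2-U_1X_1-U_2X_0 .
\]
The first lemma says that one choice of $U_1,U_2$ removes the past from two competing processes at once.

\begin{Lemma}\label{lem::residual}
Let $W,\tilde W$ be VAR processes with $P_X=P_{\tilde X}$. Suppose $C$ has linearly independent columns and $\tilde M_1$ has linearly independent rows. Then there are $U_1,U_2$ such that
\begin{equation}\label{eqn::residual}
R=(B-U_1)N_1^X+CN_1^Z+N_2^X ,
\end{equation}
and such that the same identity, with the same $U_1,U_2$, holds for $\tilde W$.
\end{Lemma}

We say that a pair of real random variables \emph{has slope} $v\in\mathbb{R}$ if it can be written as
\[
(\xi+\alpha,\ v\xi+\beta),
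\]
where $\xi,\alpha,\beta$ are jointly independent with finite variances and $\xi$ is non-Gaussian.

\begin{Lemma}\label{lem::slope}
If a pair with slope $v$ and a pair with slope $\tilde v$ have the same distribution, then $v=\tilde v$.
\end{Lemma}

\section{Theorems on Identifiability}\label{sec::theorems}

\subsection{Assuming All Noise Terms Are Non-Gaussian and Independent}

\begin{Assumptions}
We keep the labels of \citet{Geiger2015}.
\begin{itemize}
\item[A1:] Each of $N_0^1,\dots,N_0^K$ is non-Gaussian.
\item[A2:] $N_0^1,\dots,N_0^K$ are jointly independent.
\item[G1:] $M_1$ has full rank, and so does $C$ if $K_Z>0$.
\end{itemize}
\end{Assumptions}

Since $K_Z\le K_X$, assumption G1 says that the rows of $M_1$ are linearly independent, and so are the columns of $C$.

\begin{Theorem}[\citealp{Geiger2015}]\label{thm::main}
Under A1, A2 and G1, the distribution $P_X$ determines $B$.

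More precisely, one map $f$ satisfies $f(P_X)=B$ for all VAR processes that obey A1, A2 and G1, whatever their number $K_Z\in\{0,\dots,K_X\}$ of hidden components.
\end{Theorem}

The proof is in Appendix~\ref{sec::thm_proof}. Its idea is that $X_1^k$ consists of $N_1^k$ and noise from times $t\le0$, while the residual (\ref{eqn::residual}) contains no noise from those times. Hence $(X_1^k,R^j)$ has slope $[B-U_1]_{jk}$.

\subsection{Assuming One Noise Term Is Non-Gaussian and Independent}

The argument never separates the remaining noise terms from each other. For a fixed $k\le K_X$, it therefore needs only the following part of A1 and A2.

\begin{itemize}
\item[A($k$):] $N_0^k$ is non-Gaussian and independent of the vector $(N_0^l)_{l\ne k}$.
\end{itemize}

\begin{Theorem}\label{thm::column}
Under A($k$) and G1, the distribution $P_X$ determines the $k$-th column of $B$.

More precisely, if two VAR processes $W,\tilde W$ obey A($k$) and G1, and $P_X=P_{\tilde X}$, then $B_{jk}=\tilde B_{jk}$ for all $j$.
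\end{Theorem}

\subsection{Discussion of Assumption G1}\label{sec::discussion}

The following remark is not needed for the theorems. It shows that no proof can dispense with $M_1$, and that for uncentered noise $M_1$ has to be read as a covariance. The example is given in Appendix~\ref{sec::example}.

\begin{Proposition}\label{prop::example}
Theorem~\ref{thm::main} becomes false if the condition on $M_1$ is dropped. It also becomes false if nonzero means are allowed and $M_1$ is replaced by $\E[W_0(X_0^\top,X_{-1}^\top)]$.
\end{Proposition}

\section{Conclusions}\label{sec::conclusion}

Identifying $B$ does not require unmixing the noise. Covariances supply a filter that removes the past. After filtering, each entry of $B$ is determined by the joint distribution of two scalars, and the hidden noise disappears under a single mixed derivative.

\appendix
\section*{Appendices}

\section{Proofs for Section \ref{sec::lemmas}}\label{sec::lemma_proofs}

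\begin{proof}[Proof of Lemma \ref{lem::residual}]
For any $U_1,U_2$, equation (\ref{eqn::model}) gives $R=(B-U_1)X_1+CZ_1-U_2X_0+N_2^X$. Substituting (\ref{eqn::model}) once more,
\begin{equation}\label{eqn::expand}
R=GW_0+(B-U_1)N_1^X+CN_1^Z+N_2^X,
\end{equation}
where
\[
G:=\bigl((B-U_1)B+CD-U_2,\ \ (B-U_1)C+CE\bigr).
\]
Let $C^+$ be a left inverse of $C$, and choose
\[
U_1:=B+CEC^+,\qquad U_2:=(B-U_1)B+CD .
\]
Then $G=0$, which is (\ref{eqn::residual}).

With these $U_1,U_2$, equation (\ref{eqn::expand}) also holds for $\tilde W$, with some matrix $\tilde G$. Noise at times $1$ and $2$ is independent of the measurements at times $0$ and $-1$, so
\[
GM_1=\bigl(\cov(R,X_0),\ \cov(R,X_{-1})\bigr),
\]
and likewise for $\tilde W$. The right side depends only on $U_1$, $U_2$ and $P_X$. Hence $\tilde G\tilde M_1=GM_1=0$. The rows of $\tilde M_1$ are linearly independent, so $\tilde G=0$.
\end{proof}

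\begin{proof}[Proof of Lemma \ref{lem::slope}]
For $(s,t)$ near the origin, the log characteristic function of $(\xi+\alpha,v\xi+\beta)$ is
\[
\psi_\xi(s+vt)+\psi_\alpha(s)+\psi_\beta(t).
\]
The derivative $\partial_s\partial_t$ removes the last two terms. As the two pairs have the same distribution,
\[
v\,\psi_\xi''(s+vt)=\tilde v\,\psi_{\tilde\xi}''(s+\tilde vt)
\]
near the origin. Suppose $v\ne\tilde v$. By symmetry we may assume $v\ne0$. Setting $s=-\tilde vt$ gives
\[
v\,\psi_\xi''\bigl((v-\tilde v)t\bigr)=\tilde v\,\psi_{\tilde\xi}''(0)\qquad\text{for all small }t .
\]
Thus $\psi_\xi''$ is constant near $0$, and there $\psi_\xi(u)=iu\,\E\xi-u^2\,\mathrm{Var}(\xi)/2$. By the Fact in Section~\ref{sec::model}, $\xi$ is Gaussian, a contradiction.
\end{proof}

\section{Proofs for Section \ref{sec::theorems}}

\subsection{Proof of Theorems \ref{thm::main} and \ref{thm::column}}\label{sec::thm_proof}

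\begin{proof}
Let $W,\tilde W$ obey A($k$) and G1, with $P_X=P_{\tilde X}$. Take $U_1,U_2$ from Lemma~\ref{lem::residual} and fix $j\le K_X$.

\textbf{Finding the slope:}
By (\ref{eqn::model}) and (\ref{eqn::residual}),
\[
X_1^k=N_1^k+\alpha,\qquad R^j=[B-U_1]_{jk}\,N_1^k+\beta,
\]
where $\alpha=(AW_0)^k$, and $\beta$ is a linear combination of $N_2^j$ and the $N_1^l$ with $l\ne k$. By A($k$) and the independence of the noise over time, the four blocks
\[
W_0,\qquad N_1^k,\qquad (N_1^l)_{l\ne k},\qquad N_2
\]
are jointly independent. Hence so are $N_1^k,\alpha,\beta$. All three have finite variance and $N_1^k$ is non-Gaussian, so $(X_1^k,R^j)$ has slope $[B-U_1]_{jk}$.

\textbf{Comparing the two processes:}
In the same way, $(\tilde X_1^k,\tilde R^j)$ has slope $[\tilde B-U_1]_{jk}$. The two pairs arise from $X$ and $\tilde X$ by the same linear map, so they have the same distribution. Lemma~\ref{lem::slope} gives $B_{jk}=\tilde B_{jk}$, which proves Theorem~\ref{thm::column}.

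Finally, A1 and A2 imply A($k$) for every $k\le K_X$. So under A1, A2 and G1, $P_X=P_{\tilde X}$ implies $B=\tilde B$, and $f(P_X):=B$ is well defined. This proves Theorem~\ref{thm::main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop::example}}\label{sec::example}

\begin{proof}
Let $K_X=K_Z=2$, let all $N_t^l$ be independent and uniform on $\{m-1,m+1\}$ for a fixed $m\in\mathbb{R}$, and let
\begin{align*}
X_t^1&=Z_{t-1}^1+N_t^1, & Z_t^1&=N_t^3,\\
X_t^2&=Z_{t-1}^2+N_t^2, & Z_t^2&=\tfrac12X_{t-1}^2+Z_{t-1}^1+N_t^4 .
\end{align*}
Put $\tilde Z_t^1:=N_{t+1}^1$, $\tilde Z_t^2:=Z_t^2-X_t^1$ and $\tilde N_t:=(N_{t-1}^3,N_t^2,N_{t+1}^1,N_t^4)^\top$. Then $\tilde N$ has the same distribution as $N$, and the same $X$ satisfies
\begin{align*}
X_t^1&=\tilde Z_{t-1}^1+\tilde N_t^1, & \tilde Z_t^1&=\tilde N_t^3,\\
X_t^2&=X_{t-1}^1+\tilde Z_{t-1}^2+\tilde N_t^2, & \tilde Z_t^2&=\tfrac12X_{t-1}^2-\tilde Z_{t-1}^1+\tilde N_t^4 .
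\end{align*}
Both transition matrices have eigenvalues $0,0,\pm1/\sqrt2$. Both processes obey A1 and A2, and $C=\tilde C=\I$. Yet $B_{21}=0$ and $\tilde B_{21}=1$. This proves the first claim, already for $m=0$.

For the second claim take $m=1$, so that $\E X_0=(2,6)^\top$. In both processes, the third row of the uncentered matrix is the mean vector $(2,6,2,6)$. Subtracting multiples of it turns the other rows into the covariance rows $(2,0,0,0)$, $(0,4,1,0)$ and $(\pm1,0,0,2)$, with sign $+$ for $W$ and $-$ for $\tilde W$. These four rows are linearly independent, so both uncentered matrices have full rank.
\end{proof}

\end{document}
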